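# A Sorting Proof of the Optimal Node Complexity of Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gori, Küchler, and Sperduti showed that a frontier-to-root tree automaton with output (FRAO), having $m$ states, $l$ labels, and maximum rank $N$, has a recursive network implementation with four computational layers and $O\big(\sqrt{\frac{(\log l+\log m)lm^N}{\log l+N\log m}}\big)$ units, and that this order cannot be improved with more layers. Their upper bound rests on Lupanov's theorem on threshold circuits. We give a short proof of both bounds from first principles. The construction cuts the transition table into small matrices and sorts their rows, after which the ones lie in a few intervals. The lower bound uses a counter and needs no primality assumption. A separate argument shows that three layers already attain the optimal order, and that two do not.**

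***Index Terms*—Node complexity, recursive neural networks, sorting, threshold circuits, tree automata.**

## I. Introduction

A recursive neural network processes a labeled tree by applying one feedforward network at every vertex, from the leaves upward. It can therefore simulate a tree automaton, and the *node complexity* of the simulation is the number of units that it needs. Alon, Dewdney, and Ott [2] and Horne and Hush [3] studied this quantity for automata on sequences. For trees, the main theorem of Gori, Küchler, and Sperduti [1, Theorems III.1 and IV.1] says that its worst-case order is

$$B=\sqrt{\frac{(\log l+\log m)\,lm^N}{\log l+N\log m}},$$

and that four computational layers attain it. There are two reasons to look for another proof.

1) *The Upper Bound:* in [1], as in [3], it is obtained by quoting Lupanov's synthesis theorem [4], which contains the whole difficulty. The explicit networks of [1] are larger by a factor that grows with the automaton.

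2) *The Lower Bound:* the proof in [1] quotes an estimate on the number of networks. It also distinguishes automata by a periodicity argument that needs $m$ to be prime.

We prove both bounds without using any outside theorem. All constants are independent of $l$, $m$, and $N$, and no parameter has to be a prime or a power of two.

Several ingredients are known. Table lookup by telescopic sums comes from Siu, Roychowdhury, and Kailath [5], and our first, third, and fourth layers are essentially the three-layer circuit of [5] and [1]. The idea of making a weight carry logarithmically many bits, by storing one-to-one maps in the weights, goes back to Nechiporuk [6] and Lupanov [4]. We know it through Maass [7], whose construction is the closest to ours; we have not compared our argument with the Russian originals. In that approach an arbitrary table is first decomposed into exclusive-ors of one-to-one maps, whose values are then decoded into bits and recombined. Our simplification is to store just the permutation that sorts the table, so that decomposition, decoding, and recombination all disappear. That sorting leaves few runs in the columns of a table is familiar in data compression [8].

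For the lower bound, we keep the cyclic counter of [2] and [1] but fix its output, which removes the periodicity argument. Threshold functions are counted by Chow's method [9], as in Kane and Williams [10].

Section II fixes the model. Section III treats four, three, and two layers. The three-layer bound, which we have not seen elsewhere, improves [1, Theorem III.2] to the optimal order. Section IV proves the lower bound, and Section V shows that two layers are not enough. Of these last three sections, the main theorem needs only III-A, III-B, and IV.

## II. Background

Logarithms are to base two. We write $[\![P]\!]$ for 1 if the statement $P$ holds, and for 0 otherwise.

### A. Tree Automata

As in [1], trees are rooted, ordered, and labeled, and are padded with empty subtrees so that every vertex has $N\ge1$ children.

*Definition 1:* An *FRAO* has a state set $\mathcal X=\{0,\dots,m-1\}$, a label set $\mathcal U=\{0,\dots,l-1\}$, a frontier state in $\mathcal X$, and functions

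$$\delta:\mathcal X^N\times\mathcal U\to\mathcal X,\qquad \omega:\mathcal X^N\times\mathcal U\to\mathcal U.$$

The empty tree has the frontier state. A vertex with label $u$, whose children have states $x_1,\dots,x_N$, has state $\delta(x_1,\dots,x_N,u)$ and outputs $\omega(x_1,\dots,x_N,u)$.

If the input and output alphabets differ in size, we enlarge the smaller one. We assume $l\ge2$, since otherwise there is nothing to compute.

### B. Recursive Neural Networks

A *unit* computes $[\![L\ge0]\!]$, where $L$ is a real affine function of the network inputs and of units in earlier layers. As in [1], connections may skip layers, and the inputs do not count as a layer. Put

$$M=lm^N,\qquad n=\lceil\log l\rceil+N\lceil\log m\rceil,\qquad r=\lceil\log l\rceil+\lceil\log m\rceil .$$

Then $r\le n\le2\log M$ and $1\le r\le l+m-2<M$.

A *recursive network* consists of a feedforward network with $n$ input bits and $r$ designated output units, together with a state vector for the empty tree. At each vertex it reads the label, in binary, and the $\lceil\log m\rceil$-bit state vectors of the children. It returns an output label and a state vector. It *implements* an FRAO if the two produce the same output labels on every tree. This length of the state vector is the one used for both bounds in [1, Section II-C and Lemma 4], following [3].

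### C. Encoding of an FRAO by a Table

For the upper bounds we write states in binary and give the configuration $(x_1,\dots,x_N,u)$ the *address*

$$e=u+l\,(x_1+mx_2+\dots+m^{N-1}x_N)\in\{0,\dots,M-1\}.$$

The address is a linear function of the input bits. Each of the $r$ bits of $(\delta,\omega)$ is a function $f:\{0,\dots,M-1\}\to\{0,1\}$, which we regard as a table of $M$ bits. By induction on the tree, a network that computes these $r$ functions implements the automaton. Inputs that encode no configuration never occur.

## III. Upper Bounds

### A. Preliminaries

Call a quantity *available after layer $d$* if it is an affine function of the inputs and of the units in the first $d$ layers. Affine combinations of available quantities cost no units. If $s$ and $t$ are available after layer $d$, then $[\![s\ge t]\!]$ is a single unit of layer $d+1$.

*Lemma 1 (Telescopic Lookup):* Let $t\in\{0,\dots,T-1\}$ be an affine function of the inputs, and let $D$ be a positive integer. A first layer of fewer than $T/D$ units makes all real functions of $\lfloor t/D\rfloor$ available at once.

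*Proof:* For every function $g$,

$$g(\lfloor t/D\rfloor)=g(0)+\sum_{1\le i<T/D}\big(g(i)-g(i-1)\big)\,[\![t\ge iD]\!].\qquad\square$$

*Lemma 2 (Sorting):* Sort the rows of a binary matrix with $k$ columns lexicographically, and read the result column by column. The positions of the ones form a union of $2^k-1$ disjoint intervals, some possibly empty.

*Proof:* Number the columns from 0. A row has a one in column $c$ exactly when it begins with $w1$ for some $w\in\{0,1\}^c$. Rows with a given beginning are consecutive. So column $c$ contributes $2^c$ intervals, and $1+2+\dots+2^{k-1}=2^k-1$. □

We need one parameter. Let $k$ be the least positive integer with $k4^k\ge M/r$, and let $K=2^k$. Then $8^k\ge M/r$, so $k\ge\frac13\log(M/r)$. Minimality gives $k4^k\le8M/r$, and this holds for $k=1$ too because $r<M$. Hence

$$\frac{M}{kK}\;\le\; rK\;\le\;\sqrt{\frac{8rM}{k}}\;\le\;5\sqrt{\frac{rM}{\log(M/r)}}. \tag{1}$$

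Since $r<M$ and $r\le2\log M$, we have $\log(M/r)=\Omega(\log M)$. Together with $r\le 2\log(lm)$, this gives $rK=O(B)$.

### B. Networks with Four Computational Layers

*Theorem III.1 (Four Layers):* Every FRAO with $m$ states, $l$ labels, and maximum rank $N$ is implemented by a recursive network with four computational layers and at most $6rK=O(B)$ units.

*Proof:* Let $f$ be one of the $r$ tables. Cut it into *pages* of $Kk$ consecutive bits, padding the last page with zeros. View each page as a matrix with $K$ rows and $k$ columns. Thus $f(e)$ is in page $a$, row $b$, and column $c$, where

$$e=(aK+b)k+c,\qquad 0\le b<K,\quad 0\le c<k.$$

Sort the rows of every page, breaking ties arbitrarily. For $0\le j<K$, let $\sigma_j(a)$ be the row of page $a$ that moves to place $j$. By Lemma 2, the ones of the sorted page, read by columns, fill disjoint intervals $[\alpha_i(a),\beta_i(a))$ for $1\le i<K$. Here positions start at 0, and an empty interval has equal endpoints.

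All this is done in advance and only determines the weights. The network finds where the addressed bit has moved, and tests whether that position lies in one of the intervals.

*First layer.* Apply Lemma 1 with $t=e$ and $D=Kk$. Every function of $a$ becomes available, including $a$, $\sigma_j(a)$, $\alpha_i(a)$, and $\beta_i(a)$.

*Second layer.* For any integer-valued function $g$, the test

$$[\![b\ge g(a)]\!]=[\![e\ge(aK+g(a))k]\!]$$

is now a single unit. So fewer than $3K$ units make available both the row number $b$ and its place $\rho$ after sorting:

$$b=\sum_{j=1}^{K-1}[\![b\ge j]\!],\qquad \rho=\sum_{j=0}^{K-1}j\,\Big([\![b\ge\sigma_j(a)]\!]-[\![b\ge\sigma_j(a)+1]\!]\Big).$$

Then $c=e-(aK+b)k$ is available, and so is $p=cK+\rho$. This is the position of the addressed bit when the sorted page is read by columns.

*Third and fourth layers.* By the choice of the intervals,

$$f(e)=\sum_{i=1}^{K-1}\Big([\![p\ge\alpha_i(a)]\!]-[\![p\ge\beta_i(a)]\!]\Big).$$

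These $2(K-1)$ comparisons form the third layer. One unit of the fourth layer tests whether the sum is at least 1.

The first layer serves all $r$ tables, and by (1) it has at most $rK$ units. The other layers have fewer than $5K$ units per table. □

*Remark:* The count $6rK$ and the inequalities (1) use only $1\le r<M$. With $M=2^x$ and $r=y<2^x$, they show that every map $\{0,1\}^x\to\{0,1\}^y$ has a four-layer network with at most $30\sqrt{y2^x/(x-\log y)}$ units. So we have also proved the form of Lupanov's theorem quoted in [1, Lemma 1].

### C. Networks with Three Computational Layers

A layer can be saved by replacing the sorting permutation with a matching. Only here do we use an outside result, Hall's theorem [11]: a finite family of finite sets has distinct representatives if, for every $t$, any $t$ members of the family together contain at least $t$ elements.

*Lemma 3 (Points on Lines):* Let $q\ge2$ be a power of two. Consider a list of lines $\eta=s\xi+v$ in the plane $\mathbb F_q^2$, with repetitions allowed, in which each slope $s$ occurs at most $q/2$ times. One can choose a point on each listed line so that all the chosen points are distinct.

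*Proof:* Take $t$ members of the list, and let $d\le q$ be the number of their slopes, so that $t\le dq/2$. Each line has $q$ points, and lines of different slopes meet once. One line of each of the $d$ slopes therefore already covers at least $dq-\binom d2\ge dq/2\ge t$ points. Hall's theorem applies. □

*Theorem III.2 (Three Layers):* Every FRAO with $m$ states, $l$ labels, and maximum rank $N$ is implemented by a recursive network with three computational layers, $O(B)$ units, and $O(B^2)$ connections.

*Proof:* Put $h=\lceil k/2\rceil$ and $q=2^h$, so that $K\le q^2\le2K$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and with $\{0,1\}^h$ by fixed bijections. This time cut each table $f$ into pages with $q^2/2$ rows and $h$ columns, so that

$$e=(aq^2/2+b)h+c,\qquad 0\le b<q^2/2,\quad 0\le c<h.$$

Give row $b$ the slope $s=b\bmod q$ and, if its content is $v$, the line $\eta=s\xi+v$. In each page, Lemma 3 assigns distinct points to the rows, each on the line of its row.

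For a point $P=(\xi,\eta)$, let $\alpha_P(a)$ be the first address of the row of page $a$ that is assigned $P$, or $M$ if there is no such row. Let $\gamma_P(s,c)$ be bit $c$ of the field element $\eta-s\xi$. Then

$$f(e)=\sum_{P\in\mathbb F_q^2}\Big([\![e\ge\alpha_P(a)]\!]-[\![e\ge\alpha_P(a)+h\,\gamma_P(s,c)]\!]\Big). \tag{2}$$

Indeed, a term vanishes unless $P$ is assigned to the row containing $e$. For that point the term equals $\gamma_P(s,c)$, which is $f(e)$ because $\eta-s\xi$ is the content of the row.

The first layer must make $\alpha_P(a)$ and $\gamma_P(s,c)$ available. By Lemma 1 and (1), all functions of $a$ cost at most $2M/(hq^2)\le4rK$ units. The pair $(s,c)$ is determined by $e\bmod qh=sh+c$. Reduce the $n$ coefficients of $e$, as a linear form in the input bits, modulo $qh$. This gives a linear form $e'$ with $e'\equiv e\pmod{qh}$ and $0\le e'<nqh$. Lemma 1, with $t=e'$ and $D=1$, makes all functions of $(s,c)$ available with fewer than $nqh$ units. Since $n\le2\log M\le2\log r+6k\le8rk$, we have

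$$nqh\le 8rk^2\sqrt{2K}=O(rK).$$

By (2), each table now needs $2q^2\le4K$ units in the second layer and one in the third. The total is $z=O(rK)=O(B)$ units, with at most $z(n+z)=O(B^2)$ connections. □

The corresponding bounds in [1] are $O(r\sqrt M)$ units and $O(rM)$ connections. Taking $N=1$ gives the case of sequences.

*Corollary 1:* A finite-state automaton with $m$ states and $l$ labels is implemented by a recurrent network with three computational layers, $O(\sqrt{lm})$ units, and $O(lm)$ connections.

### D. Networks with Two Computational Layers

The remaining upper bound of [1] follows at once from the telescopic sum.

*Theorem III.3 (Two Layers):* Two computational layers, $O(lm^N)$ units, and $O((\log l+N\log m)lm^N)$ connections suffice for every FRAO with $m$ states, $l$ labels, and maximum rank $N$.

*Proof:* Lemma 1, with $t=e$ and $D=1$, makes all $r$ tables available with $M-1$ units. Add $r$ output units. There are at most $(n+r)M$ connections. □

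## IV. A Lower Bound on the Node Complexity

We compare the number of small networks with the number of automata that behave differently.

*Definition 2:* As in [1], two FRAO are called *divergent* if their outputs differ on some input tree.

The next count is due to Roychowdhury, Siu, and Orlitsky (see [10, Theorem 2.3]). The proof is Chow's argument [9].

*Lemma 4 (Number of Threshold Functions):* Fix Boolean functions $\phi_1,\dots,\phi_s$ on $\{0,1\}^n$. A unit with these inputs can compute at most $(2^n+1)^{s+1}$ different functions.

*Proof:* Put $\phi_0=1$, and let $g=[\![L\ge0]\!]$ with $L$ a linear combination of $\phi_0,\dots,\phi_s$. After raising the bias slightly, we may assume that $L$ never vanishes. The $s+1$ sums $\sum_y g(y)\phi_i(y)$ lie in $\{0,\dots,2^n\}$, and they determine $g$. Indeed, a Boolean function $g'$ with the same sums satisfies $\sum_y(g(y)-g'(y))L(y)=0$, whereas every $y$ with $g(y)\ne g'(y)$ contributes a positive term. □

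*Lemma 5 (Number of Divergent FRAO):* There are at least $(lm)^{M/2}$ pairwise divergent FRAO with $m$ states, $l$ labels, and maximum rank $N$.

*Proof:* Take 0 as the frontier state, and prescribe $m$ configurations, all with label 0:

$$\delta(x,0,\dots,0)=(x+1)\bmod m,\qquad \omega(x,0,\dots,0)=[\![x=0]\!].$$

On each of the other $M-m\ge M/2$ configurations, choose $(\delta,\omega)$ freely among its $lm$ values.

Let $S(t)$ be the tree with root label 0, first subtree $t$, and all other subtrees empty. In every automaton of the family, $S$ adds one to the state, modulo $m$. This has two consequences.

1) The tree $t_x=S^x(\text{empty tree})$ has state $x$.
2) The outputs on $S^m(t)$ reveal the state $y$ of $t$. The $m$ added vertices output, from the bottom up, $[\![y+j\equiv0\pmod m]\!]$ for $j=0,\dots,m-1$.

Now let $t$ have root label $u$ and subtrees $t_{x_1},\dots,t_{x_N}$. The outputs on $S^m(t)$ show $\omega(x_1,\dots,x_N,u)$ at the root of $t$, and reveal $\delta(x_1,\dots,x_N,u)$ above it. So two members of the family that differ on any configuration are divergent. □

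*Theorem IV.1 (Lower Bound):* For all $l\ge2$ and $m,N\ge1$, some FRAO with $m$ states, $l$ labels, and maximum rank $N$ requires $\Omega(B)$ units, whatever the weights and the number of layers.

*Proof:* Suppose that $z$ units suffice for every such FRAO. Add idle units so that each network has exactly $z$, and list them layer by layer. Once the functions of the earlier units are fixed, Lemma 4 leaves at most $2^{(n+1)(n+z)}$ possibilities for the next one. The output units and the state vector of the empty tree can be chosen in at most $(2z)^r\le2^{nz}$ ways.

These data determine the outputs on every tree, so Lemma 5 gives

$$\tfrac12M\log(lm)\le(n+1)(n+z)z+nz\le(n+1)(n+z)^2 .$$

Since $n\le2\log M$ and $n+1\le3\log M$, it follows that

$$z\ge B/\sqrt6-2\log M .$$

As $B\ge\sqrt{M/\log M}$, the right side is at least $B/3$ once $M$ exceeds an absolute constant. Below that constant, $B\le\sqrt M$ is bounded and $z\ge1$ suffices. □

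The same proof applies to state vectors of $O(\log m)$ bits, since $n$ and $r$ then grow only by a constant factor.

## V. Can Two Layers Attain the Bound?

They cannot, by the count used for Boolean functions in [10, Corollary 2.1]. Consider two-layer networks with $z$ units. By Lemma 4, there are at most $2^{(n+1)^2}$ possibilities for each first-layer unit, and then at most $2^{(n+1)(n+z)}$ for each of the $r\le n$ output units. Other units have no effect. Including the state vector of the empty tree, this leaves $2^{O(n^2(n+z))}$ behaviors.

Lemma 5 therefore forces $z=\Omega(rM/\log^2M)$ for some FRAO, and the ratio of this bound to $B$ tends to infinity with $M$. Thus three is the least number of layers with which the optimal order is attained.

**TABLE I.** Worst-case node complexity, where $M=lm^N$, $r=\lceil\log l\rceil+\lceil\log m\rceil$, and $B=\Theta(\sqrt{rM/\log M})$.

| Layers | In [1] | In this paper |
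|---|---|---|
| arbitrary | $\Omega(B)$ | $\Omega(B)$ |
| 4 | $O(B)$, from Lupanov's theorem | $O(B)$, by sorting |
| 3 | $O(r\sqrt M)$ | $O(B)$ |
| 2 | $O(M)$ | $O(M)$ and $\Omega(rM/\log^2M)$ |

## VI. Conclusion

We have proved the main theorem of [1] directly, and have recovered or improved its other bounds (Table I). The saving over the plain telescopic construction has a single source. A page of $K\log K$ bits is described by a permutation of $K$ rows and fewer than $K$ intervals, and a threshold network can use each of these with $O(K)$ units. The weights are integers of size polynomial in $M$, and they are found by sorting.

Theorem III.2 answers, in the worst case, the question of [1, Section V] whether the three-layer construction can be improved. It does not address the optimal coding problem for an individual automaton, which is conjectured there to be NP-complete.
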